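# Off-line Parsability beyond the Well-foundedness of Subsumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak off-line parsability guarantees that parsing with a unification grammar terminates when feature structures are acyclic, because their subsumption order is well-founded. We determine what remains of this guarantee when cycles are allowed, imposing the condition on the categories that a bottom-up parser computes. In general nothing remains: every recursively enumerable language without the empty string has a weakly off-line parsable grammar with one unit rule and no empty rules. Recognition is undecidable even if all cycles have one prescribed shape, provided that the shape has an *exit*, a node on a cycle with two outgoing arcs. If cycles have no exits, recognition is decidable, although the parser may fail to terminate. It stays decidable if, for each input, categories have boundedly many nodes from which a cycle with an exit can be reached.

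## 1 Introduction

Recognition is undecidable for unrestricted unification grammars, and *off-line parsability* conditions are the usual remedy. Wintner and Francez (1999) introduced a liberal condition of this kind, *weak* off-line parsability, which allows a string to have infinitely many categories as long as they are sufficiently comparable by subsumption. They showed that a parser with a subsumption check then terminates if typed feature structures (TFSs) are acyclic. They also showed that cyclic TFSs can form infinite decreasing sequences, so that their argument fails when cycles are allowed.

It is natural to ask whether this is a defect of the parser or of the problem. Many implementations do not check for cycles, and there is some reason for optimism. Blondin, Finkel and McKenzie (2017) proved that coverability in monotone transition systems can be decided without well-foundedness, if antichains are finite and limits can be handled effectively.

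We show that the answer depends on one feature of the cycles: whether they have exits. Throughout, off-line parsability refers to the categories computed bottom-up, and words may have several lexical entries.

- Recognition is decidable for weakly off-line parsable grammars whose categories have no cycle with an exit. More generally, it is enough that for each input only boundedly many nodes of a category lead to such a cycle (theorem 5.1).
- Without such a restriction, weakly off-line parsable grammars generate all recursively enumerable languages of non-empty strings (theorem 6.3).
- Any one shape of cycle with an exit suffices for undecidability (theorem 6.4).

Together these give an exact classification of the shapes of cycles under which the condition ensures decidability (corollary 6.5).

Section 2 fixes notation. Section 3 studies the limits of decreasing sequences of TFSs. Section 4 defines parsing and shows that a weakly off-line parsable grammar gives rise to finitely many limits for each input. Sections 5 and 6 contain the positive and the negative results.

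## 2 Feature structures

We use the TFSs of Carpenter (1992), with no appropriateness conditions. Each grammar has a finite set of features and a finite lattice of types, ordered by $\sqsubseteq$, with most general type $\bot$ and inconsistent type $\top$.

A **graph** has nodes $q$ with types $\theta(q)\ne\top$, and arcs labeled by features. At most one arc with a given label leaves a node. A **path** is a finite sequence of features, and $q\pi$ is the node reached from $q$ along $\pi$. A **TFS** $A$ is a finite graph with a root from which every node is reachable. It has $|A|$ nodes, and $\Pi(A)$ is the set of paths defined at its root.

A **morphism** $h$ preserves arcs and roots and satisfies $\theta(q)\sqsubseteq\theta(h(q))$. We write $A\sqsubseteq B$, and say that $A$ **subsumes** $B$, if there is a morphism from $A$ to $B$. It is then unique. Isomorphic TFSs are identified. Two TFSs have a greatest lower bound $A\sqcap B$, which is the reachable part of their product graph, with types met in the lattice.

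**Definition 2.1 (Exits).** A cycle has an **exit** if one of its nodes has more than one outgoing arc. A node is **terminal** if it lies on a cycle with no exit. The **core** of a TFS is the set of nodes from which a cycle with an exit is reachable. A TFS is **exit-free** if its core is empty.

The decreasing sequence of Wintner and Francez consists of longer and longer $f$-paths ending in an $f$-loop. Its members are exit-free. A cyclic list, that is, a node with an $f$-loop and a $g$-arc, is not.

**Lemma 2.2.** *Let $E$ be exit-free. Every path of $E$ of length at least $|E|$ ends in a terminal node, and there is no infinite strictly decreasing sequence of prefix-closed subsets of $\Pi(E)$.*

**Proof:** Such a path repeats a node, so it has entered a cycle, which it cannot leave. It therefore has a unique infinite continuation. A prefix-closed subset of $\Pi(E)$ is determined by its members of length at most $|E|$ and by how far it extends along each of finitely many infinite continuations. These data can decrease only finitely often. □

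## 3 Limits of decreasing sequences

An infinite decreasing sequence has no most general member. We work instead with the set of all TFSs that its members subsume.

**Definition 3.1 (Filters).** A **filter** is a non-empty set $I$ of TFSs that is closed under $\sqcap$ and contains every TFS subsumed by one of its members. A subset of $I$ is **coinitial** if each member of $I$ is subsumed by a member of the subset. A property holds **eventually** in $I$ if, for some $A\in I$, it holds for all $B\in I$ with $B\sqsubseteq A$.

Finitely many properties that hold eventually also hold eventually together.

The **limit** $\Gamma$ of $I$ is a rooted graph, possibly infinite. Its nodes are the paths defined in all members of $I$, two paths being identified if they are reentrant in all members. The type of a node is the meet of its types in the members. For each $B\in I$ there is a morphism $h_B:\Gamma\to B$. Two distinct nodes of $\Gamma$ eventually have distinct images, and each node eventually has the same type as its image.

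A **tail** of $\Gamma$ is a sequence $T_0,T_1,\ldots$ of distinct nodes such that the only arc leaving $T_n$ is also the only arc entering $T_{n+1}$.

**Definition 3.2 (Thin filters).** A member $B$ of $I$ is **exact** if $\Pi(B)=\Pi(\Gamma)$. The filter is **thin** if it has an exact member and $\Gamma$ consists of finitely many disjoint tails and finitely many other nodes.

A member that subsumes an exact member is exact. For each thin filter we fix one such set of tails.

**Lemma 3.3.** *A filter with a coinitial subset whose cores have bounded size is thin.*

**Proof:** Since the filter is countable, that subset contains a coinitial sequence $B_1\sqsupseteq B_2\sqsupseteq\cdots$. Passing to a subsequence, we may assume that the cores are all the same graph $K$, ignoring types, and that the same features leave $K$ at the same nodes. A path that leaves the core never returns.

Call the target of an arc leaving $K$ an *entry*. If $K$ is empty, the root is the only entry. The substructure of $B_n$ at an entry is exit-free, and its set of paths can only shrink as $n$ grows. By lemma 2.2 these sets stabilize. Hence $\Pi(B_n)$ stabilizes, and some $B_n$ is exact.

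Paths that stay in $K$ represent only finitely many nodes of $\Gamma$. Every other node of $\Gamma$ is reachable from one of finitely many entries. By lemma 2.2 and exactness, a node reached from an entry by a path of length at least $|B_n|$ has exactly one outgoing arc. So, apart from finitely many nodes, $\Gamma$ consists of the orbits of finitely many nodes under the successor map. Infinite orbits that meet share a final segment. Keep one from each such group, and discard initial segments that are entered by other arcs. What remains are the tails. □

Let $I$ be thin and $B$ exact. Then $h_B$ is onto, and each node has the same outgoing features as its image. Three facts follow.

- **(E1)** $h_B$ sends the terminal nodes of $\Gamma$, and all but finitely many nodes of each tail, to terminal nodes. In particular, the features along a tail form an ultimately periodic sequence.
- **(E2)** Every cycle of terminal nodes of $B$ is the image of such a cycle of $\Gamma$, or of a final segment of a tail.
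- **(E3)** A morphism between exact members maps the terminal nodes of the first onto those of the second.

For (E2), follow the unique arcs from a preimage of a node on the cycle. (E3) follows from (E1) and (E2).

We say that $I$ has **period** $P$ if, eventually, every cycle of terminal nodes has length dividing $P$.

**Lemma 3.4.** *Let $I$ be thin with period $P$, and let $g$ be a non-terminal node of $\Gamma$. Eventually, $h_B(g)$ is non-terminal and has no preimage other than $g$.*

**Proof:** Suppose that $h_B(g)$ is terminal for all exact $B$. Then all nodes reachable from $g$ have exactly one outgoing arc. If $\alpha$ is the path of length $P$ from $g$, then $h_B(g\alpha)=h_B(g)$ eventually. So $g\alpha=g$ and $g$ is terminal, a contradiction.

Thus $h_B(g)$ is non-terminal for some exact $B$, and by (E3) for all more general members. By (E1), $h_B(g)$ has finitely many preimages. Each of the others is eventually separated from $g$. □

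The following notation describes the unrolling of cycles.

**Definition 3.5 (Schemes).** A **scheme** $C$ is a TFS in which some arcs carry a non-empty word $(t_1,f_1)\cdots(t_p,f_p)$ of types other than $\top$ and features. Given a number $N$ for each such arc, the TFS $C[\bar N]$ is obtained by inserting $N$ copies of the word between the arc and its target. Each letter $(t_j,f_j)$ contributes a new node of type $t_j$ with one outgoing arc, labeled $f_j$. The **denotation** $[\![C]\!]$ is the set of TFSs subsumed by some $C[\bar N]$.

**Lemma 3.6.** *Suppose that $I$ is thin, has a period, and has an ultimately periodic sequence of types along each tail. Then $I=[\![C]\!]$ for some scheme $C$.*

**Proof:** Let $P$ be a period of $I$ and of all these sequences. By (E2), the number of terminal nodes of a member is eventually bounded. By (E3) it cannot decrease as members become more general, so it stabilizes. After that, the types of the terminal nodes can decrease only finitely often. Hence there is an exact $A\in I$, whose terminal cycles have lengths dividing $P$, with the following property:

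> (∗) For all $B\in I$ with $B\sqsubseteq A$, the morphism $B\to A$ is a type-preserving bijection on terminal nodes.

Shorten the tails so that their types are periodic from the start and $h_A$ sends all their nodes to terminal nodes.

Choose a number $N_T$ for each tail $T$. Call a node of $\Gamma$ *far* if it is terminal or is some $T_n$ with $n>N_TP$. Let $\Gamma[\bar N]$ be obtained by identifying far nodes that have the same image in $A$, and giving them the type of that image. This is a TFS. Moreover $\Gamma[\bar N]=C[\bar N]$, where $C=\Gamma[\bar 0]$ and the arc leaving $T_0$ carries the types and outgoing features of $T_1,\ldots,T_P$.

Only finitely many nodes are not far. By lemma 3.4 there is a $B\sqsubseteq A$ in $I$ in which each of them keeps its type and is the only preimage of its image. Sending $h_B(g)$ to the class of $g$ then defines a morphism $B\to\Gamma[\bar N]$. So $\Gamma[\bar N]\in I$.

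Conversely, let $B\sqsubseteq A$ be in $I$. For large $\bar N$, the morphism $h_B$ sends all far nodes to terminal nodes. By (∗) it factors through $\Gamma[\bar N]$. So the $C[\bar N]$ are coinitial in $I$. □

## 4 Parsing

A **rule** $\rho$ is a finite graph with roots $x_0$ (the head) and $x_1,\ldots,x_m$ (the body), from which all its nodes are reachable. It is a *unit* rule if $m=1$ and *empty* if $m=0$.

To apply $\rho$ to TFSs $\bar A=A_1,\ldots,A_m$, take the disjoint union and identify each $x_i$ with the root of $A_i$. Then *fold* as long as possible: merge two arcs with the same source and label, together with their targets. Each node receives the join of the types merged into it. If $\top$ does not arise, we call the resulting graph $H(\bar A)$ and its substructure at $x_0$ the **value** $\rho(\bar A)$. Otherwise the value is undefined.

Suppose that $\rho$ and the $A_i$ have morphisms into a graph, and these agree on the identified roots. Then the value is defined and $H(\bar A)$ has a morphism into that graph. In particular rules are **monotone**: if $\rho(\bar A)$ is defined and $B_i\sqsubseteq A_i$ for all $i$, then there is a morphism $H(\bar B)\to H(\bar A)$, and $\rho(\bar B)\sqsubseteq\rho(\bar A)$.

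**Definition 4.1 (Grammars).** A **grammar** $G$ has finitely many rules, finitely many lexical TFSs for each of finitely many words, and a start symbol $A_s$. Fix an input $w=w_1\cdots w_n$.

- A **span** is a pair $(i,j)$ with $0\le i\le j\le n$.
- An **operation** is a rule together with a span and a division of it among the body, or a lexical TFS of $w_j$, regarded as a constant with span $(j-1,j)$.
- A **derivation** is a finite tree of operations with matching spans in which all values are defined. Its **category** is the value at the root.

The input is in $L(G)$ if some derivation with span $(0,n)$ has a category that unifies with $A_s$.

Off-line parsability goes back to Kaplan and Bresnan (1982) and Johnson (1988), who restrict a context-free backbone. Shieber (1992) replaced the backbone by a function with finite range, and Wintner and Francez (1999) exempted comparable structures from his requirement. Jaeger, Francez and Wintner (2005) compare several variants and show that some are undecidable properties of grammars. Our concern is the recognition problem for a grammar that does satisfy the condition.

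**Definition 4.2 (Weak off-line parsability).** A grammar is **weakly off-line parsable** if there is a function $F$ on TFSs, with finite range and with $F(A)\sqsubseteq A$, such that the following holds for every input. If a derivation and one of its subderivations have the same span and incomparable categories $A$ and $B$, then $F(A)\ne F(B)$. The grammar is **uniformly** so if this holds for any two derivations with the same span.

The first form corresponds to the definition of Wintner and Francez, and the second to the way their termination proof uses it. As in their closing example, we apply the condition to the most general categories, those a bottom-up parser builds. We prove decidability under the first form and undecidability under the second.

For the rest of this section fix a weakly off-line parsable grammar and an input of length $n$. We tag TFSs with spans and regard TFSs with different spans as incomparable.

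The next lemma assumes nothing about cycles. Its proof follows the pattern of the Karp–Miller (1969) construction, with a maximal choice in place of acceleration.

**Lemma 4.3.** *There is a number $b$ such that, for every finite set $Y$ of derivable categories, there are at most $b$ derivable categories that between them subsume all members of $Y$.*

**Proof:** Let $F$ take $k$ values and put $\ell=k(n+1)$. Nested derivations have at most $n+1$ different spans. So among more than $\ell$ nested derivations, two have comparable categories.

Choose a derivation for each member of $Y$, and add to $Y$ the categories of all their subderivations. The *trace* $\mathrm{tr}(d)$ of a derivation $d$ is the set of members of $Y$ that its category subsumes. Among the derivations that contain $d$ and whose trace includes $\mathrm{tr}(d)$, choose one with a largest trace and call it $d^+$. No derivation containing $d^+$ has a trace that properly includes $\mathrm{tr}(d^+)$.

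Let $D_0=\emptyset$. To form $D_{h+1}$, consider each derivation $d=\rho(d_1,\ldots,d_m)$ with all $d_i\in D_h$. Add $d^+$ to $D_h$ unless $\mathrm{tr}(d)$ is included in the trace of a member of $D_h$.

If $d^+$ is added at stage $h+1\ge2$, then some $d_i$ was added at stage $h$, since otherwise $d$ would have been dealt with earlier. So an addition at stage $h$ yields nested derivations $c_1,\ldots,c_h$, with $c_j$ added at stage $j$. For $i<j$ we have $\mathrm{tr}(c_j)\not\subseteq\mathrm{tr}(c_i)$ by construction. By the maximality of $c_i$, also $\mathrm{tr}(c_i)\not\subseteq\mathrm{tr}(c_j)$. Their categories are thus pairwise incomparable, and $h\le\ell$.

Hence $D_{\ell+1}=D_\ell$. The size of this set is bounded in terms of $\ell$ and the number and arities of the operations, independently of $Y$.

Finally, each $y\in Y$ lies in the trace of a member of $D_\ell$, by induction on the chosen derivations. Indeed, let $y=\rho(y_1,\ldots,y_m)$ with $y_i\in\mathrm{tr}(d_i)$ and $d_i\in D_\ell$. By monotonicity $d=\rho(d_1,\ldots,d_m)$ is a derivation and $y\in\mathrm{tr}(d)$. Since $D_{\ell+1}=D_\ell$, this trace is included in that of a member of $D_\ell$. □

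Let $U$ be the set of TFSs subsumed by derivable categories.

**Theorem 4.4.** *$U$ is a finite union of filters.*

**Proof:** Assume $U\neq\emptyset$ and list the derivable categories as $y_1,y_2,\ldots$. For each $N$, choose derivable $z_{N,1},\ldots,z_{N,b}$ that between them subsume $y_1,\ldots,y_N$. There are countably many TFSs. By diagonalization we may pass to a subsequence along which, for every $A$ and $j$, the truth value of $z_{N,j}\sqsubseteq A$ is ultimately constant. Let $I_j$ consist of those $A$ for which it is ultimately true. Each non-empty $I_j$ is a filter contained in $U$, and each member of $U$ lies in some $I_j$. □

If all categories are acyclic, well-foundedness gives each filter a most general member, and a breadth-first parser with a subsumption check stops once it has found these. This recovers the theorem of Wintner and Francez. With cycles, a filter need not have such a member. For example, take an $f$-loop as a lexical entry and the unit rule $x_0f=x_1$. This grammar is uniformly weakly off-line parsable, and it produces their infinite decreasing sequence.

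## 5 Decidability of recognition

**Theorem 5.1.** *There is an algorithm that, given $G$ and $w$, decides whether $w\in L(G)$, provided that $G$ is weakly off-line parsable and the categories derivable over $w$ have cores of bounded size. In particular this applies if all categories are exit-free. The algorithm needs neither $F$ nor the bound.*

The algorithm searches simultaneously for a derivation and for an inductive invariant that excludes one. This strategy is that of Geeraerts, Raskin and Van Begin (2006) and Blondin et al. (2017). The work lies in showing that $U$ has a finite description that can be checked. Fix $G$ and $w$ as in the theorem.

Write $U=I_1\cup\cdots\cup I_r$, with no $I_q$ contained in another, and call the indices **states**. A filter contained in $U$ is contained in a single $I_q$. Otherwise we could pick a member outside each $I_q$ and take their greatest lower bound.

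Consider an operation $\rho$ and states $q_1,\ldots,q_m$ of matching spans. Let $J$ be the set of TFSs subsumed by the values $\rho(\bar B)$ with $B_i\in I_{q_i}$. If $J$ is non-empty, then by monotonicity it is a filter contained in $U$. In that case choose $q$ with $J\subseteq I_q$, call $e=(\rho,q_1,\ldots,q_m;q)$ a **transition**, and write $J_e$ for $J$. The transitions assign to each derivation a state $q$, and its category lies in $I_q$.

*The categories of the derivations with state $q$ are coinitial in $I_q$.* Indeed, any member of $I_q$ is subsumed by a member that lies in no other $I_{q'}$. That member is subsumed by a derivable category, which again lies in no other $I_{q'}$ and so has state $q$.

It follows that derivable categories are also coinitial in each $J_e$. By lemma 3.3, all $I_q$ and $J_e$ are thin. Let $\Gamma_q$ and $\Gamma_e$ be their limits. The inclusion $J_e\subseteq I_q$ gives a morphism $\varphi_e:\Gamma_q\to\Gamma_e$. For a tail $T$ of $\Gamma_q$ there are two cases.

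- The image $\varphi_e(T)$ is finite. Then the sequence $\varphi_e(T_n)$ is ultimately periodic, because the features along $T$ are.
- The image is infinite. Then it enters a tail of $\Gamma_e$ and follows it.

**Lemma 5.2.** *The filters $I_q$ and $J_e$ have a common period.*

**Proof:** Choose exact members $A_q\in I_q$ so general that, for every transition $e$, the value $\rho(A_{q_1},\ldots,A_{q_m})$ is defined and exact in $J_e$. Let $c$ bound the number of non-tail nodes in each $\Gamma_q$. Let it also bound, for each transition, the total number of nodes of $\rho$ and non-tail nodes of $\Gamma_{q_1},\ldots,\Gamma_{q_m}$. Choose $P$ divisible by:

- all numbers from $1$ to $c$;
- the lengths of the terminal cycles of the $A_q$;
- the periods of the sequences $\varphi_e(T_n)$ with finite image.

Call $B\in I_q$ *regular* if $h_B(T_n)=h_B(T_{n+P})$ for each tail $T$ and all large $n$. The $A_q$ are regular. Regularity is preserved by $\sqcap$ and by passing to more specific TFSs.

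We first claim that if the $B_i\in I_{q_i}$ are regular and $B_i\sqsubseteq A_{q_i}$, then every terminal cycle $Z$ of $\rho(\bar B)$ has length dividing $P$. The $B_i$ are exact, so each node of $Z$ is the image of a node of $\rho$ or of some $\Gamma_{q_i}$. If one is the image of a tail node, then the rest of that tail winds around $Z$, since $Z$ has no exit. Regularity then shows that $|Z|$ divides $P$. Otherwise $|Z|\le c$. This proves the claim.

Next we show, by induction on derivations, that a category $y=\rho(\bar y)$ with state $q$ is regular. Let $e$ be the transition used, and put $B_i=y_i\sqcap A_{q_i}$. Then $B=\rho(\bar B)$ is exact in $J_e$ and subsumes $y$. Consider a tail $T$ of $\Gamma_q$. If $\varphi_e(T)$ is finite, the required equalities already hold in $\Gamma_e$. Otherwise $T$ ends up on a terminal cycle of $B$, by (E1), and the claim applies. So $B$ is regular, and hence so is $y$.

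By coinitiality, all members of $I_q$ are regular. With (E2) this shows that $I_q$ has period $P$. The claim and (E3) then show the same for $J_e$. □

It remains to control the types along the tails. Fix a transition $e$, and let $\bar B$ range over the tuples in $I_{q_1}\times\cdots\times I_{q_m}$ for which $\rho(\bar B)$ is defined. Every node of $\Gamma_e$, of $\rho$, and of $\Gamma_{q_1},\ldots,\Gamma_{q_m}$ (taken as disjoint copies) has an image in $H(\bar B)$. Call two such nodes **fused** if their images coincide for every $\bar B$.

By monotonicity, nodes that are not fused have distinct images for all sufficiently general $\bar B$. Distinct nodes of $\Gamma_e$ are never fused.

**Lemma 5.3.** *For each tail $S$ of $\Gamma_e$ there is a finite set $M_S$ of pairs $(T,s)$, with $T$ a tail of some $\Gamma_{q_i}$ and $s\in\mathbb Z$, such that for all large $n$ the node $S_n$ is fused with $T_{n+s}$ for every $(T,s)\in M_S$, and*
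$$\theta(S_n)=\bigsqcup_{(T,s)\in M_S}\theta(T_{n+s}).$$

**Proof:** Fix $n$. By lemmas 3.4 and 5.2, we can choose $\bar B$ so that the $B_i$ and $\rho(\bar B)$ are exact and the image of $S_n$ is non-terminal. All nodes reachable from that image have one outgoing arc, so it lies on no cycle. By (E1), all but finitely many nodes of the $\Gamma_{q_i}$ are sent to cycles. Thus only finitely many of them share the image of $S_n$.

Now make $\bar B$ so general that only nodes fused with $S_n$ share its image, that these nodes keep their types in the $B_i$, and that $S_n$ keeps its type in $\rho(\bar B)$. Every node of $B_i$ comes from $\Gamma_{q_i}$. Hence $\theta(S_n)$ is the join of the types of the nodes of $\rho$ and the $\Gamma_{q_i}$ that are fused with $S_n$.

Each node is fused with at most one $S_n$. So for large $n$, only tail nodes contribute to this join. If $T_l$ is fused with $S_n$, then $T_{l+1}$ is fused with $S_{n+1}$, since their common image has a single outgoing arc whenever $\rho(\bar B)$ is exact. A tail $T$ is therefore fused with $S$ at no more than one offset $s=l-n$: two offsets would fuse one node of $T$ with two nodes of $S$. Let $M_S$ consist of the pairs $(T,s)$ that occur. □

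We use the theorem of Büchi (1962) that a set of numbers definable in monadic second-order logic (MSO) over $(\mathbb N,+1)$ is ultimately periodic.

**Lemma 5.4.** *The types along each tail of each $\Gamma_q$ are ultimately periodic.*

**Proof:** Introduce an unknown type $\tau(T_n)$ for every tail node of every $\Gamma_q$. For each transition $e$ into $q$ and each tail $T$ of $\Gamma_q$, impose the following constraints.

If $\varphi_e(T)$ is finite, require for all $n$ that
$$\tau(T_n)\sqsubseteq\theta(\varphi_e(T_n)).\tag{1}$$
Otherwise $\varphi_e(T_n)=S_{n+u}$ for some tail $S$, some $u\in\mathbb Z$, and all large $n$. Choose a threshold beyond which this equation and lemma 5.3 apply. Below the threshold require (1), and from it on require
$$\tau(T_n)\sqsubseteq\bigsqcup_{(T',s)\in M_S}\tau(T'_{n+u+s}).\tag{2}$$

By lemma 5.3, $\tau=\theta$ is a solution. We show that it is the greatest one.

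Let $\tau$ be any solution. We claim that $\tau(T_n)\sqsubseteq\theta(h_y(T_n))$ for every category $y$ with state $q$ and every tail node $T_n$ of $\Gamma_q$. Use induction on derivations, and let $y=\rho(\bar y)$ be obtained by the transition $e$. If the constraint for $e$ and $T_n$ is (1), the claim holds because $y\in J_e$. If it is (2), the nodes $T'_{n+u+s}$ have the same image in $H(\bar y)$ as $\varphi_e(T_n)$, and the induction hypothesis gives the claim. By coinitiality, $\tau(T_n)\sqsubseteq\theta(T_n)$.

Represent $\tau$ by the finitely many sets $\{n\mid\tau(T_n)=t\}$. The constraints involve only fixed shifts and ultimately periodic constants, so they are expressible in MSO over $(\mathbb N,+1)$. So is the property of being the greatest solution. Each set $\{n\mid\theta(T_n)=t\}$ is therefore definable, and hence ultimately periodic. □

By lemmas 3.6, 5.2 and 5.4, each $I_q$ is the denotation of a scheme.

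Call a finite set of schemes, tagged with spans, a **certificate** if the following hold.

- **(a)** Every defined value of an operation on members of their denotations lies in one of their denotations, spans being respected.
- **(b)** No member of a denotation with span $(0,n)$ unifies with $A_s$.

To check certificates we use the theorem of Courcelle (1990): given an MSO sentence and a number $k$, one can decide whether the sentence holds in all finite labeled graphs of treewidth at most $k$.

**Lemma 5.5.** *It is decidable whether a finite set of tagged schemes is a certificate.*

**Proof:** For a scheme $C$, there is an MSO formula $\psi_C(x)$ saying that the substructure at $x$ belongs to $[\![C]\!]$. It quantifies over images for the nodes of $C$ and checks their types and the ordinary arcs. For an arc that carries a word, it uses the reflexive transitive closure of the first-order relation "one copy of the word can be read from here to there, with types at least as specific as those listed".

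Fix an operation $\rho$ and schemes $C_1,\ldots,C_m$ for its body. Consider the following sentence about graphs:

> Whenever $\rho$ has a morphism sending its roots to $x_0,\ldots,x_m$, and $\psi_{C_i}(x_i)$ holds for $1\le i\le m$, then $\psi_C(x_0)$ holds for one of the given schemes $C$ with the span of the head.

If (a) holds, this sentence is true in all finite graphs. Conversely, by monotonicity, this instance of (a) holds if the sentence is true in all the graphs $H(C_1[\bar N_1],\ldots,C_m[\bar N_m])$.

These graphs have computably bounded treewidth. To see this, consider the cycle rank of the underlying undirected graph: the number of arcs, minus the number of nodes, plus the number of components. Subdividing arcs leaves it unchanged, identifying two nodes raises it by at most one, and folding does not raise it. It is thus at most $k$, where $k$ is $m$ plus the cycle rank of the disjoint union of $\rho,C_1,\ldots,C_m$. A graph of cycle rank $k$ has treewidth at most $k+1$.

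So Courcelle's theorem decides (a). Condition (b) is the same test for a unit rule with body $A_s$ and no scheme for its head. □

**Proof of theorem 5.1:** Enumerate derivations and finite sets of tagged schemes in parallel. Accept on finding a derivation that witnesses $w\in L(G)$, and reject on finding a certificate.

A certificate covers every derivable category, by (a) and induction. So by (b), rejection is correct. If $w\notin L(G)$, the schemes for $I_1,\ldots,I_r$ form a certificate, since their denotations make up $U$. So the algorithm halts. □

## 6 Undecidability

Devienne, Lebègue, Parrain, Routier and Würtz (1996) showed that one binary Horn clause can simulate the piecewise affine iterations of Conway (1972), by traversing lists at different speeds. We borrow this device. Their programs use finite terms, among which there are no infinite decreasing sequences. The new point is that when such a clause is started from a cyclic structure, its results can form a decreasing chain, and the resulting grammar tests whether a connected component is finite. Wedekind (2014) obtained an undecidability result from cyclic structures for a different problem, generation.

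A finite set of quadruples $(a,b,a',b')$ of natural numbers, with $a,a'\ge1$, defines an undirected graph on $\mathbb N$ with the edges $\{ai+b,\ a'i+b'\}$ for $i\ge0$. We call it an *affine graph*. The following lemma is a variant of Conway's encoding.

**Lemma 6.1.** *For every recursively enumerable $W\subseteq\mathbb N$ there are $\kappa\ge1$ and an affine graph with at least one quadruple, in which the component of $2^{\kappa+m}$ is finite iff $m\in W$.*

**Proof:** Take a counter machine that halts iff its first counter initially holds a member of $W$, the other counters being zero (Minsky, 1967). Number its states below $2^\kappa$, with initial state $0$, which we may assume is not a halting state. Assign distinct primes $p_1=2,p_2,\ldots$ to the counters, and take one more prime $p_0$.

Define a partial map on the numbers $2^\kappa v+j$, where $v\ge1$ and $j$ is a state. To increment counter $l$, multiply $v$ by $p_l$. To test and decrement it, divide $v$ by $p_l$ if possible. In every case update $j$ accordingly and also multiply $v$ by $p_0$. The map is undefined at halting states. Splitting by $j$ and by the residue of $v$ modulo $p_l$ shows that its edges form an affine graph.

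The orbit of $2^{\kappa+m}$ simulates the machine on $m$, and each step raises the exponent of $p_0$ in $v$ by one. If the machine does not halt, the orbit is infinite. If it halts at $z$, the component is the tree of all numbers whose orbits reach $z$. This tree is finitely branching, and its depth is bounded by the exponent of $p_0$ at $z$. So it is finite. □

We now give one construction that serves for both negative results. Let $\Omega$ be a TFS with root $\omega$. A **family** is an infinite set of path equations
$$\beta\sigma^i\lambda\ \doteq\ \beta'\sigma'^{\,i}\lambda'\qquad(i=0,1,\ldots)$$
such that $\omega\sigma=\omega\sigma'=\omega$ and $\omega\lambda=\omega\lambda'$ in $\Omega$. Take a finite non-empty set of families and number all their sides. Side $j$ is $\beta_j\sigma_j^i\lambda_j$, and $j'$ denotes the opposite side. Take also paths $\gamma,\gamma'$, and a path $p(c)$ for each word $c$, extended to strings by concatenation.

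The grammar has the pairwise incomparable types *sel*, *chain*, *s*, *mark* and *sink*, besides $\bot$ and $\top$. It uses new features $\mathrm{in}$, $\mathrm{out}$, $\mathrm{base}$ and $r_j$. Each structure below is the most general one that satisfies its description. The start symbol is a single node of type *s*.

For a string $v$, let $\mathrm{Sel}(v)$ have a root of type *sel* and satisfy $\mathrm{in}\,p(v)\doteq\mathrm{out}$. Each word $c$ has the lexical entries $\mathrm{Sel}(c)$ and $K_{c,0}$. The latter has a root of type *chain*, satisfies $\mathrm{in}\,p(c)\doteq\mathrm{out}$, and has all its $r_j$-arcs pointing to the root of one copy of $\Omega$. A word may also have the start symbol as an entry. There are three rules, displayed with the types of their roots.

**(R1)** *sel* → *sel chain*, where
$$x_0\,\mathrm{in}=x_1\,\mathrm{in},\qquad x_1\,\mathrm{out}=x_2\,\mathrm{in},\qquad x_2\,\mathrm{out}=x_0\,\mathrm{out}.$$

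**(R2)** *chain* → *chain*, where $x_0\,\mathrm{in}=x_1\,\mathrm{in}$, $x_0\,\mathrm{out}=x_1\,\mathrm{out}$, and for all $j$
$$x_0r_j\sigma_j=x_1r_j,\qquad x_0r_j\lambda_j=x_0r_{j'}\lambda_{j'}.$$

**(R3)** *s* → *sel chain*, where $x_2\,\mathrm{out}\,\gamma'$ has type *mark*, and for all $j$
$$x_1\,\mathrm{base}\,\gamma=x_1\,\mathrm{in},\qquad x_1\,\mathrm{out}=x_2\,\mathrm{in},\qquad x_1\,\mathrm{base}\,\beta_j=x_2r_j.$$

**Lemma 6.2.** *This grammar is uniformly weakly off-line parsable. A string $w$ of length at least two is in its language iff there is a finite graph with nodes $x$ and $\omega'$ such that:*

1. *all equations of all families hold at $x$;*
2. *$\Omega$ subsumes the substructure at $\omega'$, and $x\beta_j\sigma_j^i=\omega'$ for all $j$ and all large $i$;*
3. *$x\gamma\,p(w)\gamma'$ has type mark.*

**Proof:** Let $\Phi_N$ be the following description of a TFS:

- its root has type *chain*, and $\mathrm{in}\,p(c)\doteq\mathrm{out}$;
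- $r_j\sigma_j^i\lambda_j\doteq r_{j'}\sigma_{j'}^i\lambda_{j'}$ for all $j$ and all $i<N$;
- all the paths $r_j\sigma_j^N$ lead to one node, whose substructure is subsumed by $\Omega$.

We show by induction that $N$ applications of (R2) to $K_{c,0}$ are defined and give the most general TFS $K_{c,N}$ satisfying $\Phi_N$. This is clear for $N=0$. If the body of (R2) satisfies $\Phi_N$, its head satisfies $\Phi_{N+1}$. Conversely, given a TFS satisfying $\Phi_{N+1}$, add a node of type *chain* with the same $\mathrm{in}$ and $\mathrm{out}$ values and with $r_j$ pointing to the end of the path $r_j\sigma_j$. This node satisfies $\Phi_N$, and together with the root it satisfies (R2). So $K_{c,N+1}$ is defined and subsumes the given TFS. At least one such TFS exists, namely $K_{c,0}$.

The conditions on families show that $\Phi_N$ implies $\Phi_{N+1}$. Hence
$$K_{c,0}\sqsupseteq K_{c,1}\sqsupseteq K_{c,2}\sqsupseteq\cdots.$$

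The categories of a non-empty substring $v$ are thus $\mathrm{Sel}(v)$, possibly the start symbol, and, if $v$ is a single word, the members of this chain. Any two with the same root type are comparable. So we can let $F$ map a TFS to a single node with the type of its root.

Let $w=vc$. Rule (R3) applies to $\mathrm{Sel}(v)$ and $K_{c,N}$ iff some finite graph has nodes $x$ and $\omega'$ such that the equations with $i<N$ hold at $x$, all $x\beta_j\sigma_j^N$ equal $\omega'$, $\Omega$ subsumes the substructure at $\omega'$, and condition 3 holds. For one direction take $x=x_1\,\mathrm{base}$ in the result of the unification. For the other, add the three roots of the rule to the given graph.

In such a graph the equations with $i\ge N$ hold as well, since their sides lead to $\omega'\lambda_j=\omega'\lambda_{j'}$. So such a graph exists for some $N$ iff conditions 1–3 can be met. □

Each rule can divide a span in only one way, so its instances over a span also form a chain. Nothing changes, therefore, if off-line parsability is imposed on whole instantiated rules rather than on their heads.

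**Theorem 6.3.** *Every recursively enumerable language $L$ of non-empty strings is generated by a uniformly weakly off-line parsable grammar with one unit rule, two binary rules and no empty rules.*

**Proof:** Give the words distinct binary codes of equal positive length. Let $\#w$ be the number whose binary expansion is $1$ followed by the codes of the words of $w$. Apply lemma 6.1 to $W=\{\#w\mid w\in L\}$.

Let $\Omega$ have loops labeled $f$, $d$ and $e$ at $\omega$, and a $g$-arc from $\omega$ to a node of type *sink*. Use one family
$$f^{b}(f^{a})^i g\ \doteq\ f^{b'}(f^{a'})^i g\tag{3}$$
for each quadruple of the affine graph, together with
$$f^i d\doteq(ff)^i\qquad\text{and}\qquad f^i e\doteq f\,d^{\,i}.\tag{4}$$
If $c$ has the code $b_1\cdots b_l$, put $p(c)=df^{b_1}\cdots df^{b_l}$. Put $\gamma=f$ and $\gamma'=e\,d^\kappa g$. A word has the start symbol as an entry iff it belongs to $L$. This settles strings of length one, so let $w$ be longer.

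Suppose that a graph satisfies conditions 1–3 of lemma 6.2, and write $\langle n\rangle=xf^n$. By (4), $\langle n\rangle d=\langle2n\rangle$ and $\langle n\rangle e=\langle2^n\rangle$. Thus $x\gamma\,p(w)=\langle\#w\rangle$, and the node of type *mark* is $\langle2^{\kappa+\#w}\rangle g$.

By (3), the node $\langle n\rangle g$ depends only on the component of $n$. For large $n$ it is $\omega'g$, which has type *sink*. So the component of $2^{\kappa+\#w}$ is finite, and $w\in L$.

Conversely, let $w\in L$, so that this component $C$ is finite. Choose $t>\max C$. Add nodes $\langle0\rangle,\ldots,\langle t-1\rangle$ to $\Omega$, and let $\langle n\rangle$ denote $\omega$ for $n\ge t$. Put
$$\langle n\rangle f=\langle n+1\rangle,\qquad\langle n\rangle d=\langle2n\rangle,\qquad\langle n\rangle e=\langle2^n\rangle.$$
These equations agree with the loops at $\omega$, since none of the three maps decreases its argument. Let $\langle n\rangle g$ be one new node of type *mark* for all $n\in C$, and let it be $\omega g$ otherwise. Conditions 1–3 hold with $x=\langle0\rangle$ and $\omega'=\omega$. □

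Let $\mathcal S$ be a set of finite graphs, with types ignored. A grammar **has its cycles in** $\mathcal S$ if, for each node on a cycle of a derivable category, the graph reachable from that node is the graph reachable from some node of a member of $\mathcal S$.

**Theorem 6.4.** *Let $X$ be any finite graph that has a cycle with an exit. There is a uniformly weakly off-line parsable grammar, with its cycles in $\{X\}$, whose language is complete for the recursively enumerable sets.*

**Proof:** Let $\omega$ be a node with two outgoing arcs on a cycle of $X$. Let $\alpha$ be the path around that cycle from $\omega$, and let $g$ be a feature at $\omega$ other than the first feature of $\alpha$. Take for $\Omega$ the graph reachable from $\omega$, with type *sink* at $\omega g$ and $\bot$ elsewhere.

Apply lemma 6.1 to a complete recursively enumerable set $W$. Use only the families (3), with $\alpha$ in place of $f$. There is one word $c$, with $p(c)=\alpha$. The path $\gamma$ is empty and $\gamma'=g$.

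As in the previous proof, conditions 1–3 for the string $c^n$ imply that the component $C$ of $n$ is finite. Conversely, if $C$ is finite, choose $t>\max C$ and attach to $\Omega$ a new path, labeled $\alpha^t$, from a new node $x$ to $\omega$. For $i<t$, give $x\alpha^i$ a $g$-arc. It leads to a new node of type *mark*, the same for all $i\in C$, and to $\omega g$ if $i\notin C$. This graph meets the conditions. Hence $m\in W$ iff the string of length $2^{\kappa+m}$ is in the language.

Finally, (R2) is here an acyclic graph in which the nodes $x_1r_j$, $x_1\,\mathrm{in}$ and $x_1\,\mathrm{out}$ are distinct leaves. Applying it puts an acyclic graph on top of the nodes of its argument and merges none of them. So all cycles of $K_{c,N}$ lie in its unchanged copy of $\Omega$. The other categories are acyclic. □

Theorems 5.1 and 6.4 give the classification.

**Corollary 6.5.** *Recognition is decidable for the weakly off-line parsable grammars that have their cycles in $\mathcal S$ iff no member of $\mathcal S$ has a cycle with an exit. The same holds for uniformly weakly off-line parsable grammars.*

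Thus the sequence that first showed cyclic subsumption to be ill-founded is no obstacle to recognition, while one more arc leaving its loop permits undecidability.

Two questions remain open. First, the proof of theorem 5.1 gives no bound on the running time. Second, the grammars of this section unroll a cycle and add new reentrancies at every step. We do not know whether recognition is decidable when cores may grow without bound but the cycle rank of the categories stays bounded.
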